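# Strategyproof Classification with a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification with shared inputs, $n$ self-interested agents label the same points, and a decision-maker picks one classifier without using payments. For equally weighted agents, the best worst-case approximation ratio is $3-2/n$. We ask what happens when the decision-maker minimizes risk plus a public, nonnegative *penalty* that the agents do not bear.

We show that a random dictator who chooses from a randomly pruned concept class is a $(2+\sqrt2)$-approximation, for every class, penalty and weight vector. For equal weights and every $n\ge2$, we determine the optimal ratio, in the worst case over classes and penalties, of both deterministic and universally strategyproof mechanisms. The latter tends to $2+\sqrt2\approx3.414$. Mechanisms that are strategyproof only in expectation do strictly better, but cannot recover $3-2/n$: for large $n$, their optimal ratio lies between $3.18$ and $3.35$.

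## 1 Introduction

A learner seldom wants the most accurate classifier at any price. Usually it minimizes error plus a penalty for the model's size, its running cost, or the features it needs. When labels come from parties affected by the classifier, the penalty creates a conflict. The agents already disagree with one another, and now they also disagree with the learner.

**Previous work on strategyproof classification.** Meir, Procaccia and Rosenschein [2009] studied agents who label a shared set of points. They showed that choosing a random agent's favorite concept is strategyproof (SP) and gives a $3$-approximation for any concept class, or $3-2/n$ with equal weights. Their deterministic mechanism has ratio $2n-1$. Meir et al. [2011] proved that $3-2/n$ is optimal and attained it for arbitrary weights; see also [Meir et al., 2012]. The upper bound is truthful for every outcome of the coins, and the lower bound assumes truthfulness only in expectation. The two notions therefore have the same worst-case power.

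**The question of regularization.** In that work the decision-maker's own concerns enter as a hard constraint: a classifier is either in the class or outside it. We ask whether a constant ratio survives when the constraint is soft, and what that constant is.

**Regularization: A motivating example.** Consider the spam filter of Meir et al. [2009], trained on managers' labels, and suppose the IT department pays to run it. Three obvious designs fail.

- Ignoring the cost lets a manager choose an arbitrarily expensive filter for a tiny gain.
- Minimizing one manager's error plus the cost invites lies. Suppose the all-negative filter is free and the all-positive filter costs $1/2$. A manager with 60% positive labels gets the latter only by exaggerating.
- Capping the cost loses an unbounded factor. On $m$ points, take the free all-negative filter and two filters of cost $1/\sqrt m$, one positive on a single point and one positive everywhere. A cap admits both or neither. In each case, managers who unanimously agree with one of the two produce ratio $\sqrt m$.

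**Overview of our results.** Shared inputs make the distance between concepts public. So, before seeing any label, we can delete every concept that has a much cheaper neighbor, and let a dictator choose among the rest. The exchange rate $\lambda$ that defines "much cheaper" is drawn uniformly from an interval.

The table gives the optimal ratio for $n\ge2$ equally weighted agents, in the worst case over classes and penalties (Section 2).

| Mechanisms | Optimal ratio | Large $n$ |
|---|---|---|
| Deterministic SP | $\rho_n^{\rm det}=n+\frac12+\sqrt{(n-\frac12)^2+2}$ | $2n+o(1)$ |
| Universally SP | $\rho_n=2-\frac1n+\sqrt{1+(1-\frac1n)^2}$ | $2+\sqrt2-o(1)$ |
| SP in expectation | strictly between $3-\frac2n$ and $\rho_n$ | between $3.18$ and $3.35$ |

Thus a regularizer raises the price of truthfulness, and it separates the two notions of randomized strategyproofness. Section 3 carries the randomized upper bounds over to learning from samples, for classes of finite VC dimension and agents who ignore small gains.

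**Related work.** In regression with one point per agent, minimizing absolute loss over a convex class is SP under suitable tie-breaking [Dekel et al., 2008]. For linear regression, a convex regularizer can be added [Chen et al., 2018]. Our agents hold many points, and the example shows that regularized minimization is then manipulable. Balkanski and Zhu [2024] extend strategyproof learning in a different direction, by adding advice.

Ma et al. [2022] study facility location on a line with location-dependent fees, and use a domination relation similar to our pruning at $\lambda=1$. Their agents pay the fee, so the conflict studied here is absent. Restricting a biased agent to a menu is the basic idea of delegation [Holmström, 1984; Armstrong and Vickers, 2010]. Guo and Shmaya [2023] analyze prior-free randomized delegation with verifiable proposals. The concepts that survive our pruning are the points supplied by Ekeland's [1974] variational principle.

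We take from Meir et al. [2009] the triangle-inequality analysis of dictators and the idea of encoding rankings as labelings in order to apply the Gibbard–Satterthwaite theorem. Lemma 2.10 is related to Hylland's random dictatorship theorem [Hylland, 1980; Dutta et al., 2007] and to the analysis of smooth rules by Barberà et al. [1998]. Hylland's theorem assumes unanimity for every alternative, which a regularized mechanism need not satisfy. Our lemma needs it for only three.

## 2 The Decision-Theoretic Setting

Let $X$ be a set of $m$ points and $H=\{+,-\}^X$. For $y,y'\in H$, let $d(y,y')$ be the fraction of points on which they differ. An *instance* consists of $X$, a nonempty concept class $C\subseteq H$, and a *penalty* $\pi:C\to[0,\infty)$, all public. A concept is *free* if its penalty is zero.

There are $n\ge2$ agents with public weights $w_i$ summing to one. Agent $i$ has a private labeling $Y_i\in H$ and wishes to minimize her risk $R_i(c)=d(Y_i,c)$. The decision-maker's cost is
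$$\Phi(c)=R_I(c)+\pi(c),\qquad\text{where } R_I(c)=\sum_i w_iR_i(c).$$

A mechanism maps reported labelings to a possibly random concept. It is *SP in expectation* if no agent can lower her expected risk by lying, whatever the others report. For deterministic mechanisms we just say SP. A mechanism is *universally SP* if it is a distribution over deterministic SP mechanisms.

For $a,b\ge1$, a mechanism is an *$(a,b)$-approximation* if, on every truthful profile, its output $\hat c$ satisfies
$$\mathbb E\,\Phi(\hat c)\le aR_I(c)+b\,\pi(c)\qquad\text{for all }c\in C.$$
A $\rho$-approximation is the case $a=b=\rho$.

For $\lambda\ge0$, define the *pruned class*
$$C_\lambda=\{c\in C:\ \pi(c)\le\pi(c')+\lambda d(c,c')\text{ for all }c'\in C\}.$$
For $y\in H$, let
$$e_y(\lambda)=\min_{c\in C}\,[\pi(c)+\lambda d(y,c)],$$
and let $p_\lambda(y)$ be a minimizer. Ties are always broken by a fixed order. The function $e_y$ is nonnegative, concave and piecewise linear. Except at finitely many points, $e_y'(\lambda)=d(y,p_\lambda(y))$.

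**Lemma 2.1.** *We have $p_\lambda(y)\in C_\lambda$. If $c$ is a concept of $C_\lambda$ nearest to $y$, then*
$$d(y,c)+\pi(c)\le e_y(\lambda)+(1+\lambda)\,d(y,p_\lambda(y)).$$

*Proof.* Write $p=p_\lambda(y)$. For every $c'\in C$,
$$\pi(p)\le\pi(c')+\lambda\big(d(y,c')-d(y,p)\big)\le\pi(c')+\lambda d(p,c').$$
So $p\in C_\lambda$, and hence $d(y,c)\le d(y,p)$. Since $c\in C_\lambda$,
$$\pi(c)\le\pi(p)+\lambda d(p,y)+\lambda d(y,c)\le e_y(\lambda)+\lambda d(y,p).$$
Add the last two bounds. ∎

Call a possibly randomized rule $y\mapsto\hat c(y)$ *$(A,B)$-good*, where $A,B\ge1$, if for all $y\in H$ and $c\in C$,
$$\mathbb E[d(y,\hat c(y))+\pi(\hat c(y))]\le A\,d(y,c)+B\,\pi(c).$$

**Lemma 2.2.** *Applying an $(A,B)$-good rule to a heaviest agent gives an $(n(1+A)-1,\,B)$-approximation. Applying it to agent $i$ with probability $w_i$ gives a $(2-2w_{\min}+A,\,B)$-approximation, where $w_{\min}=\min_i w_i$.*

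*Proof.* Fix $c$ and let $\hat c=\hat c(Y_i)$. For $j\ne i$ we have $R_j(\hat c)\le R_j(c)+R_i(c)+R_i(\hat c)$. Summing with weights and using goodness gives
$$\mathbb E\,\Phi(\hat c)\le R_I(c)+(1-2w_i+A)R_i(c)+B\pi(c).$$
For the first claim, use $R_i(c)\le R_I(c)/w_i$ and $w_i\ge1/n$. For the second, average over $i$. ∎

### 2.1 Deterministic Mechanisms

**Mechanism 1 (Pruned Dictator).** Fix $\lambda>0$. Return the concept of $C_\lambda$ nearest to the report of a heaviest agent.

The mechanism is SP because $C_\lambda$ does not depend on the reports.

**Theorem 2.3.** *On every instance, Mechanism 1 is a $(2n-1+2n\lambda,\ 2+1/\lambda)$-approximation. For $\lambda=1/(\rho_n^{\rm det}-2)$ it is a $\rho_n^{\rm det}$-approximation.*

*Proof.* Since $d(y,p_\lambda(y))\le e_y(\lambda)/\lambda$, the bound in Lemma 2.1 is at most $(2+1/\lambda)e_y(\lambda)$. The rule is therefore $(1+2\lambda,\,2+1/\lambda)$-good, and Lemma 2.2 applies. Finally, $\rho_n^{\rm det}$ solves $(\rho-2n+1)(\rho-2)=2n$. ∎

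For $\lambda\le1$, this trade-off cannot be improved.

**Theorem 2.4.** *Assume equal weights, $b\ge3$ and $a<2n-1+2n/(b-2)$. Then some instance has no deterministic SP $(a,b)$-approximation. In particular, no ratio below $\rho_n^{\rm det}$ is achievable on all instances.*

The following construction serves both here and in Section 2.2.

**The tree.** Fix $K\ge2$. The nodes are the strictly decreasing sequences with entries in $\{0,\dots,K\}$, and the root is the empty sequence $\emptyset$. Write $vt$ for the child obtained by appending $t$ to $v$. If $v$ has $k$ entries, put $h(v)=2^k$, and give the edges from $v$ to its children length $h(v)$. Attach one more leaf $o$ to the root by an edge of length $1$.

The concepts are all nodes except the root. The concept $o$ is free. A sequence $v$ with last entry $j$ has penalty $h(v)j/K$.

We count a sequence $v$ among its own ancestors. An ancestor $s$ is at distance $h(v)-h(s)<h(v)$ from $v$. Every other node is at distance at least $h(v)$, since the path to it leaves some ancestor $s$ along an edge of length $h(s)$. The children of $v$ are at distance exactly $h(v)$.

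**The labelings.** Replace each edge $f$, of length $\ell_f$, by a block of $N\ell_f$ input points. A node labels positively exactly the blocks on its path from the root. Up to a scale factor, $d$ is then the tree metric. We scale the penalties by the same factor and work in tree units.

A labeling $y$ with a fraction $t_f$ of positives in block $f$ satisfies
$$d(y,v)=\sum_f\ell_ft_f+\sum_{f\text{ on the path to }v}\ell_f(1-2t_f).$$
Each term of the second sum can be set independently anywhere in $[-1,1]$. Hence rational fractions induce every strict order on $C$.

Let $\succ$ rank the concepts by decreasing penalty, with $o$ last. For each node $v$, mix its fractions with a small rational multiple of fractions inducing $\succ$. Distances to concepts are affine in the fractions, so we obtain a labeling $y_v$ with two properties:

- It ranks concepts by distance from $v$, breaking ties by $\succ$.
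- It satisfies $|d(y_v,c)-d(v,c)|\le K^{-2}$ for all $c\in C$.

Choose $N$ so that all these finitely many fractions are realized.

**The dictator and her menu.** Take a universally SP $(a,b)$-approximation for equal weights, and a deterministic mechanism in its support. Restrict it to labelings that induce strict orders. By strategyproofness, its output depends only on those orders. Let $T$ be its range on these profiles.

Every free concept $c$ belongs to $T$. Indeed, the approximation guarantee forces output $c$ on $(c,\dots,c)$. The output stays $c$ as the agents switch, one at a time, to strict orders with $c$ on top. In particular, $|T|\ge3$.

The Gibbard–Satterthwaite theorem [Gibbard, 1973; Satterthwaite, 1975] states that an SP rule on all profiles of strict orders, with finite range $T$ of size at least three, always selects one fixed agent's favorite in $T$. The mechanism therefore determines a random pair $(i^*,T)$ of a dictator and a menu.

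For a nonempty sequence $v$, let $q_v$ be the probability that $T$ contains no ancestor of $v$. Let $t^*$ be the largest $t$ for which the one-entry sequence $(t)$ is in $T$. Put $b'=b+(a+1)/K$.

**Lemma 2.5.** *For every sequence $v$ with last entry $j\ge1$,*
$$(K+j-2)\,q_v\le(b'-1)j+2\sum_{t=1}^{j-1}q_{vt}.\tag{1}$$
*For every agent $i$,*
$$\frac1n+\mathbb E\Big[\mathbf 1\{i^*=i\}\Big(2-\frac2n+\frac{2t^*}K\Big)\Big]\le\frac an+\frac{a+1}{K^2}.\tag{2}$$

*Proof.* Let all agents have labeling $y_v$. Comparing the output $\hat c$ with $v$, and using $\pi(v)\ge1/K$, gives
$$\mathbb E[d(v,\hat c)+\pi(\hat c)]\le b\pi(v)+(a+1)K^{-2}\le b'h(v)j/K.$$

If $T$ contains an ancestor of $v$, the output is such an ancestor $s$. Its last entry is at least $j$, so
$$d(v,s)+\pi(s)\ge h(v)-h(s)+h(s)j/K\ge h(v)j/K.$$

Otherwise the output is at distance exactly $h(v)$, because the free child $v0$ is in $T$. By the tie-breaking, its penalty is at least that of every child of $v$ in $T$. This penalty is at least $2h(v)/K$ times the number of $t\in\{1,\dots,j-1\}$ with $vt\in T$. The probability that this case occurs and $vt\in T$ is $q_v-q_{vt}$. Dividing by $h(v)$, we obtain
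$$(1-q_v)\frac jK+q_v+\frac2K\sum_{t=1}^{j-1}(q_v-q_{vt})\le\frac{b'j}K,$$
which rearranges to (1).

For (2), give agent $i$ the labeling $y_\emptyset$ and everyone else $y_o$. If $i^*\ne i$, the output is $o$, with cost $1/n$. If $i^*=i$, the output is $(t^*)$, with cost $1/n+2(1-1/n)+2t^*/K$. Both costs are accurate to within $K^{-2}$. Compare with the free concept $o$. ∎

*Proof of Theorem 2.4.* Suppose that a deterministic SP $(a,b)$-approximation exists for every $K$. Each $q_v$ is then $0$ or $1$. Let $j$ be the smallest last entry of a sequence with $q_v=1$, or $K+1$ if there is none. Free concepts are in $T$, so $j\ge1$.

If $j\le K$, the sum in (1) vanishes for that sequence, which gives $j\ge(K-2)/(b'-2)$. Since $b'\ge3$, this bound also holds when $j=K+1$.

By minimality, $(j-1)\in T$, so $t^*\ge j-1$. Apply (2) with $i=i^*$ and let $K\to\infty$. We get $a\ge2n-1+2n/(b-2)$, a contradiction. ∎

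### 2.2 Randomized Mechanisms

With a random dictator and a fixed $\lambda$, the bounds above give ratio $4$ for large $n$. To do better we also randomize $\lambda$. The bound in Lemma 2.1 is a derivative in $\lambda$, which suggests the uniform distribution.

**Mechanism 2 (Randomly Pruned Random Dictator).** Fix $L>0$. Draw $\lambda$ uniformly from $[0,L]$, and independently draw agent $i$ with probability $w_i$. Return the concept of $C_\lambda$ nearest to her report.

The mechanism is universally SP. The next two theorems show that it is optimal among such mechanisms.

**Theorem 2.6.** *On every instance, Mechanism 2 is a $(3-2w_{\min}+L,\ 1+1/L)$-approximation. For $L=\sqrt2-1$ it is a $(2+\sqrt2)$-approximation. With equal weights and $L=1/(\rho_n-1)$ it is a $\rho_n$-approximation.*

*Proof.* Almost everywhere, the bound in Lemma 2.1 equals $\frac{d}{d\lambda}[(1+\lambda)e_y(\lambda)]$. For every $c\in C$, its average over $[0,L]$ is
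$$\frac{(1+L)e_y(L)-e_y(0)}L\le(1+L)\,d(y,c)+\Big(1+\frac1L\Big)\pi(c).$$
Apply Lemma 2.2. The number $\rho_n$ solves $(\rho-3+2/n)(\rho-1)=1$. ∎

**Theorem 2.7.** *Assume equal weights, $b\ge2$ and $a<3-2/n+1/(b-1)$. Then some instance has no universally SP $(a,b)$-approximation. In particular, no ratio below $\rho_n$ is achievable on all instances.*

*Proof.* Suppose that such a mechanism exists on the tree instance for every $K$. Put $\kappa=(b'-1)/(K-1)$.

We claim that $q_v\le\kappa j$ whenever $v$ has last entry $j\ge1$. By induction on $j$, the right side of (1) is at most
$$\kappa(K-1)j+\kappa j(j-1)=\kappa j(K+j-2),$$
which proves the claim.

Now $t^*$ is at least the number of $j\ge1$ with $(j)\in T$, and $\Pr[(j)\in T]=1-q_{(j)}$. Summing (2) over the agents gives
$$a+\frac{n(a+1)}{K^2}\ge3-\frac2n+\frac2K\sum_{j=1}^K\max(0,1-\kappa j).$$
As $K\to\infty$ we have $K\kappa\to b-1\ge1$. The last term therefore tends to
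$$2\int_0^1\max(0,1-(b-1)s)\,ds=\frac1{b-1},$$
a contradiction. ∎

### 2.3 Strategyproofness in Expectation

In the last proof, a nearly indifferent dictator takes the most expensive nearby concept on the realized menu. We can limit this by making her choose before $\lambda$ is drawn.

**Mechanism 3 (Lottery Menu).** Fix $L>0$. For $y'\in H$, let $P(y')$ be the distribution of $p_\lambda(y')$ for $\lambda$ uniform in $[0,L]$. Draw agent $i$ with probability $w_i$. Among the lotteries $P(y')$, select one that minimizes her reported expected risk, and sample from it.

The menu of lotteries is fixed in advance, so the mechanism is SP in expectation.

**Theorem 2.8.** *On every instance, Mechanism 3 is a $(3-2w_{\min}+\frac{65}{81}L,\ 1+1/L)$-approximation. For suitable $L$, its ratio is at most $2+\sqrt{146}/9<3.343$. With equal weights and suitable $L$, its ratio is at most*
$$2-\tfrac1n+\sqrt{\tfrac{65}{81}+(1-\tfrac1n)^2}<\rho_n.$$

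*Proof.* By Lemma 2.2, it suffices to show that the rule is $(1+\frac{65}{81}L,\ 1+1/L)$-good. The ratios then follow by choosing $L$ to equalize the two coefficients.

Suppose that labeling $y$ selects $P(y')$. For $t\in[0,1]$, put
$$z_t=p_{Lt}(y'),\quad x(t)=d(y,z_t),\quad e(t)=\frac{e_y(Lt)}L,\quad g(t)=\frac{e_{y'}(Lt)}L-t\,d(y,y').$$
Let $\varphi=e-g$. Then $\varphi(0)=0$, and $\varphi\ge0$ by the triangle inequality. All integrals below are over $[0,1]$. Since $P(y)$ is also on the menu,
$$\int x\le\int e'=e(1)-e(0).\tag{3}$$

Almost everywhere, $g'(t)=d(y',z_t)-d(y,y')$ and $\pi(z_t)/L=g-tg'$. The triangle inequality and the bound $e(t)\le\pi(z_t)/L+t\,x(t)$ give, respectively,
$$x\ge-g',\qquad x\ge g'+\varphi/t.\tag{4}$$

We combine these two bounds with a weight that depends on $t$. Let $\tau=25/81$. Define
$$\psi(t)=\tfrac23t^{-1/2}+\tfrac t3-1\quad\text{on }[\tau,1],$$
and interpolate linearly on $[0,\tau]$ with $\psi(0)=0$. On $[\tau,1]$, $\psi$ decreases from $368/1215<\tau$ to $0$. Hence $0\le\psi(t)\le t$, and $\theta=1-t+\psi$ lies in $[0,1]$. Direct calculation gives
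$$\int\psi=\frac8{81},\qquad 2\psi'+\frac\theta t\ge0,$$
with equality in the second relation on $(\tau,1)$.

Weighting the bounds in (4) by $1-\theta$ and $\theta$ yields
$$x\ge(1-2t+2\psi)g'+\theta\varphi/t.$$
Let $\Pi=\int\pi(z_t)/L$. Then $\Pi=\int(g-tg')=e(0)+\int(1-2t)g'$. Using (3), and integrating by parts with $\psi(0)=\psi(1)=0$, we get
$$\begin{aligned}\Pi&\le e(1)-2\int\psi g'-\int\frac{\theta\varphi}t\\&=e(1)-2\int\psi e'-\int\varphi\Big(2\psi'+\frac\theta t\Big)\\&\le e(1)-2\int\psi e'.\end{aligned}$$

Let $s=(e(1)-e(\tau))/(1-\tau)$. By concavity, $e'\ge s$ on $[0,\tau]$. On $[\tau,1]$, both $\psi$ and $e'$ are nonincreasing, so the mean of their product is at least the product of their means. Together these give $\int\psi e'\ge8s/81$. For every $c\in C$ we have $e(t)\le\pi(c)/L+t\,d(y,c)$, and therefore
$$\Pi\le\tfrac57e(1)+\tfrac27e(\tau)\le\pi(c)/L+\tfrac{65}{81}\,d(y,c).$$
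By (3), $\int x\le\pi(c)/L+d(y,c)$. The required bound on $\int x+L\Pi$ follows. ∎

Even lotteries cannot restore the unregularized ratio.

**Theorem 2.9.** *Assume equal weights and $a<3-2/n+1/(2b-1)$. Then some instance has no $(a,b)$-approximation that is SP in expectation. In particular, any ratio $\rho$ achievable on all instances satisfies $\rho\ge3-2/n+1/(2\rho-1)$. As $n\to\infty$, the resulting lower bound tends to $(7+\sqrt{33})/4>3.186$.*

The proof needs a lemma: what the agents can obtain together is at most the sum of what each can obtain alone against unanimous opposition.

Let $Z$ be a finite set, and let $F$ map profiles of utility vectors in $\mathbb R^Z$ to probability vectors on $Z$. Call $F$ SP if reporting $y_i$ always maximizes $\langle y_i,F\rangle$ over agent $i$'s reports. Write $\delta_\alpha$ for the unit vector of $\alpha\in Z$. Write $F_i^\alpha(u)$ for the outcome when agent $i$ reports $u$ and all others report $\delta_\alpha$.

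**Lemma 2.10.** *Let $F$ be SP, and suppose its range contains $\delta_\alpha$ for all $\alpha$ in a set $Z_0$ of size at least three. If $\alpha\in Z_0$ and $u_\alpha=0$, then every outcome $f$ of $F$ satisfies*
$$\langle u,f\rangle\le\sum_i\langle u,F_i^\alpha(u)\rangle.$$

*Proof.* Let $O_\alpha$ be the open cone of vectors whose unique largest coordinate is $\alpha$. Switching agents to the truth one at a time gives two facts.

(i) If all members of a coalition have utility $u$, then truthful reports maximize $\langle u,F\rangle$ over their joint reports.

(ii) If $\alpha\in Z_0$ and all reports lie in $O_\alpha$, then the outcome is $\delta_\alpha$.

By (i), it suffices to treat $f=F(u,\dots,u)$. The case of one agent is immediate. We next treat two agents, and then use induction.

*Step 1: Monotonicity.* Put $U(y;z)=\langle y,F(y,z)\rangle$. As a function of $y$, this is the support function of the closed convex hull of the outcomes that agent 1 can obtain against $z$. It is convex, Lipschitz and positively homogeneous, with subgradient $F(y,z)$.

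Let $G_{z,z'}(y)=U(y;z)-U(y;z')$. For almost every $t$, the derivative of $G_{z,z'}(y+tz)$ is
$$\langle z,\,F(y+tz,z)-F(y+tz,z')\rangle,$$
which is nonnegative by strategyproofness for agent 2. Applying the same argument to $z'$, we get for all $t\ge0$
$$G_{z,z'}(y+tz')\le G_{z,z'}(y)\le G_{z,z'}(y+tz).\tag{5}$$

*Step 2: Reports whose top is in $Z_0$.* In this step $\alpha,\beta,\gamma$ range over $Z_0$. Let $z,z'\in O_\alpha$. For large $t$ we have $y+tz\in O_\alpha$, where $G_{z,z'}$ vanishes by (ii). So (5) gives $G_{z,z'}\le0$, and by symmetry $G_{z,z'}=0$. Write $U_\alpha$ for the common function $U(\cdot\,;z)$, $z\in O_\alpha$.

For $\alpha\ne\beta$, (5) shows that $U_\alpha-U_\beta$ does not decrease under translation by any vector of $O_\alpha-O_\beta$. This set contains every $x$ with $x_\alpha>x_\beta$. To see this, take $z'=t(\delta_\alpha+\delta_\beta)+\eta\delta_\beta$ with $t$ large and $0<\eta<x_\alpha-x_\beta$; then $z'\in O_\beta$ and $x+z'\in O_\alpha$. By continuity,
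$$U_\alpha(y)-U_\beta(y)=\phi_{\alpha\beta}(y_\alpha-y_\beta)$$
for a nondecreasing function with $\phi_{\alpha\beta}(0)=0$.

For distinct $\alpha,\beta,\gamma$ we have $\phi_{\alpha\beta}(s)+\phi_{\beta\gamma}(t)=\phi_{\alpha\gamma}(s+t)$. Setting $s=0$ or $t=0$ shows that all these functions coincide. The common function is additive and nondecreasing, so it is $s\mapsto\omega s$ for some $\omega\ge0$. Hence
$$U_\alpha(y)=\omega y_\alpha+W_1(y),$$
where $W_1$ is the support function of a compact convex set $Q$ that does not depend on $\alpha$.

Each set $Q+\omega\delta_\alpha$ consists of probability vectors. As $\alpha$ can vary, the vectors in $Q$ are nonnegative, with sum $1-\omega$. By (ii), $Q$ contains $(1-\omega)\delta_\beta$ for every $\beta$. Consequently, for $z\in O_\alpha$,
$$F(y,z)_\alpha\ge\omega\ \text{ for all }y,\qquad F(y,z)=(1-\omega)\delta_\beta+\omega\delta_\alpha\ \text{ for }y\in O_\beta.\tag{6}$$
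Exchanging the agents gives $\langle z,F(y,z)\rangle=(1-\omega)z_\alpha+W_2(z)$ for $y\in O_\alpha$, with $W_2$ independent of $\alpha$. The coefficient $1-\omega$ is forced by (6).

*Step 3: Two agents.* Return to the given $\alpha$ and $u$, and choose $\beta\in Z_0\setminus\{\alpha\}$. Let $x$ be a multiple of $\delta_\alpha-\delta_\beta$ so large that $y=u+x\in O_\alpha$ and $u-x\in O_\beta$. For an integer $\ell\ge1$, put
$$z_k=u-\tfrac k\ell x\quad(0\le k\le\ell),\qquad \Delta_k=F(y,z_{k-1})-F(y,z_k).$$
With $\sigma=k/\ell$ we have $u=(\sigma y+z_k)/(1+\sigma)$. By (5) and homogeneity,
$$G_{z_{k-1},z_k}(u)\le\frac{\sigma\langle y,\Delta_k\rangle}{1+\sigma}=\langle u,\Delta_k\rangle-\frac{\langle z_k,\Delta_k\rangle}{1+\sigma}\le\Big\langle u+\frac x\ell,\Delta_k\Big\rangle.$$
The last inequality uses $\langle z_k,\Delta_k\rangle\le0\le\langle z_{k-1},\Delta_k\rangle$. Sum over $k$ and let $\ell\to\infty$:
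$$U(u;u)\le U_\beta(u)+\langle u,F(y,u)\rangle-\langle u,F(y,u-x)\rangle=W_1(u)+W_2(u).$$
Since $u_\alpha=0$, we have $W_i(u)=\langle u,F_i^\alpha(u)\rangle$. This proves the lemma for two agents.

*Step 4: Induction.* By (i) and (ii), the two-agent rule $(y,z)\mapsto F(y,\dots,y,z)$ satisfies the hypotheses. So
$$\langle u,F(u,\dots,u)\rangle\le\langle u,F(u,\dots,u,\delta_\alpha)\rangle+\langle u,F_n^\alpha(u)\rangle.$$
Let $F^\circ$ be the rule for $n-1$ agents obtained by fixing the last report at $\delta_\alpha$. By (6), and by (i) applied to the utility $-\delta_\alpha$, it always gives $\alpha$ probability at least $\omega$.

If $\omega=1$, then $\langle u,F^\circ\rangle$ is identically zero and we are done. Otherwise $(F^\circ-\omega\delta_\alpha)/(1-\omega)$ is an SP rule, and by (6) its range contains $\delta_\beta$ for all $\beta\in Z_0$. The induction hypothesis and $u_\alpha=0$ give
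$$\langle u,F^\circ(u,\dots,u)\rangle\le\sum_{i<n}\langle u,F_i^\alpha(u)\rangle.\qquad∎$$

*Proof of Theorem 2.9.* Let $Z=C$ consist of a set $Z_0$ of $K\ge3$ free concepts and one more concept $c$. Each concept is positive exactly on its own block of $N$ points. Measure costs in units of one block, and set $\pi(c)=1/b$.

A labeling with a fraction $y_z$ of positives in block $z$ is at distance $1+\sum_{z'}y_{z'}-2y_z$ from concept $z$. Thus $y\in[0,1]^Z$ acts as a utility vector.

Suppose that for every $N$ there is an $(a,b)$-approximation that is SP in expectation. Represent $y$ by labeling the first $\lfloor Ny_z\rfloor$ points of each block positively. Let $F$ be the pointwise limit of the output distributions along a nonprincipal ultrafilter on the values of $N$. Rounding changes distances by $O(1/N)$, so $F$ satisfies the SP and approximation inequalities exactly.

Extend $F$ to $\mathbb R^Z$ by mapping each vector outside the cube into it by a positive affine change of utility scale. The approximation guarantee forces $F(\delta_\alpha,\dots,\delta_\alpha)=\delta_\alpha$ for $\alpha\in Z_0$, so Lemma 2.10 applies.

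Let $f=F(\delta_c,\dots,\delta_c)$. Comparison with $c$ gives $2(1-f_c)+f_c/b\le1$, that is, $f_c/b\ge1/(2b-1)$. Choose $\alpha\in Z_0$ with $f_\alpha\le1/K$. Put $u_\alpha=0$, and $u_z=2-2/n+\pi(z)$ for $z\ne\alpha$. Then
$$\langle u,f\rangle\ge2-\frac2n-\frac2K+\frac1{2b-1}.$$

Now give agent $i$ the type $\eta u$, for small $\eta>0$, and give the others $\delta_\alpha$. Concept $z$ has cost $1/n+u_z+O(\eta)$. By strategyproofness, $\langle u,F_i^\alpha(\eta u)\rangle=\langle u,F_i^\alpha(u)\rangle$. Comparing with $\alpha$ and letting $\eta\to0$ yields
$$\frac1n+\langle u,F_i^\alpha(u)\rangle\le\frac an.$$
Sum over $i$ and apply Lemma 2.10 to get $a\ge1+\langle u,f\rangle$. For large $K$, this contradicts the assumption on $a$. ∎

## 3 The Learning-Theoretic Setting

Now the concepts and the labelings $Y_i$ are functions on an input space. Risks are error probabilities under a common distribution $D$, and $\pi$ is a fixed nonnegative function on $C$. We make the usual measurability assumptions. Following Dekel et al. [2008] and Meir et al. [2009], we assume *$\varepsilon$-truthfulness*: given the sample, an agent tells the truth if lying cannot lower her expected risk by more than $\varepsilon$.

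Fix Mechanism 2 or 3 with $L\le1$, and let $(a,b)$ be its guarantee. Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon/9$.

**Mechanism 4.** Draw $m$ independent points from $D$. For each labeling that $C$ induces on them, keep one concept inducing it whose penalty is within $\eta/b$ of the infimum. Ask the agents to label the points, and run the fixed mechanism on the retained concepts.

**Theorem 3.1.** *Suppose $C$ has finite VC dimension $V$ and the agents are $\varepsilon$-truthful. For some $m=O((V+\log(n/\varepsilon))/\varepsilon^2)$, Mechanism 4 satisfies, for every $D$ and every $c\in C$,*
$$\mathbb E\,\Phi(\hat c)\le aR_I(c)+b\pi(c)+\varepsilon.$$

*Proof.* By the VC uniform convergence bound [Anthony and Bartlett, 1999] and a union bound over agents, the following holds with probability at least $1-\eta$: every agent's empirical and true risks differ by at most $\eta$ on all concepts.

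On this event, strategyproofness on the sample limits any gain from lying to $2\eta$, so the agents are truthful. Compare the output with the retained concept that agrees with $c$ on the sample. Since $a\le4$, the expected cost is at most
$$\eta+a(R_I(c)+\eta)+b(\pi(c)+\eta/b)\le aR_I(c)+b\pi(c)+6\eta.$$

Whatever the sample and the reports, the output lies in a pruned class with $\lambda\le1$. Its penalty is thus at most $\pi(c)+2$, and its cost is at most $\pi(c)+3$. The exceptional event therefore adds at most $3\eta$ to the bound. ∎

## 4 Discussion

With shared inputs, an arbitrary nonnegative regularizer raises the worst-case price of universal strategyproofness from $3$ to $2+\sqrt2$, in the limit of many agents. Mechanism 2 runs in time polynomial in $m$ and $|C|$ when the concepts are listed explicitly. Its analysis uses only the triangle inequality, so it also applies to choosing one of finitely many facility sites in any metric space when the planner pays the construction cost. Mechanism 3, as stated, searches an exponentially large menu.

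Two questions remain open. The first is the exact ratio for strategyproofness in expectation, which we have confined, for large $n$, to between $3.186$ and $3.343$. The second concerns particular regularizers. Our lower bounds use specially constructed classes and penalties, and better ratios may be possible for familiar pairs such as linear separators with a sparsity penalty.
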